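# The Price of Even Spending in Real-Time Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ad-trading desks are asked to buy as many impressions as possible and to keep their spending close to a schedule. Fernandez-Tapia, Guéant and Lasry showed that the two goals agree in the fluid limit of their real-time bidding model, where even spending is optimal. In this article, we determine how closely the even schedule can be followed in the stochastic model, and at what cost. We consider one Poisson stream of second-price auctions with $n\to\infty$ expected requests, a hard budget equal to a fixed fraction of their expected total price, and a known positive price density that is $C^1$ near the fluid bid. We prove that the least asymptotic number of impressions one must give up, relative to the optimal strategy, for the rescaled tracking error to have a prescribed limit law is an explicit multiple of the relative entropy of that law with respect to the Brownian bridge. We express through Kolmogorov's distribution the asymptotic price of staying, with a given probability, in a band of any half-width $w\gg\log n$. We also prove that never running ahead of the schedule asymptotically triples the gap to the fluid value.

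## 1 Introduction

An advertiser who entrusts a budget to a trading desk usually cares about when the money is spent as well as what it buys. Real-Time Bidding (RTB) systems therefore contain a pacing controller, which compares cumulative spending with a target curve and corrects the bidding accordingly [17, 21].

Fernandez-Tapia, Guéant and Lasry [11] gave this practice a foundation. In their model, second-price auctions arrive as a Poisson process, the prices to beat are i.i.d., and the trader maximizes the expected number of impressions. They solve the fluid limit of the Hamilton-Jacobi-Bellman (HJB) equation, find that even spending is optimal, and suggest tracking the even schedule by feedback. The fluid limit has no tracking error, so it does not say how tight this tracking can be. In the stochastic model, the trader corrects deviations by moving the bid, which means buying expensive impressions at some times and refusing cheaper ones at others. We compute the least cost of these corrections.

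Without a pacing requirement, the model is a dynamic stochastic knapsack problem with equal rewards [9]. Logarithmic regret bounds are known for this problem and its relatives [2, 7, 18], and Arlotto, Kuo and Xie [1] recently proved central limit theorems for the number of items selected. The closest work is that of Gnedin and Seksenbayev. For uniform item sizes, they found the logarithmic and constant terms of the optimal value [13]. They also proved that the consumed capacity fluctuates as a Brownian bridge under a class of near-optimal strategies [14]. These papers do not consider the cost of imposing other fluctuations.

Trade-offs between smoothness and efficiency appear in other models. Berry and Gallager [4] proved an inverse-square lower bound relating excess power to delay in a buffered channel. Drift control in a Brownian buffer is solved in [3], and allocation with finite storage is studied in [19]. These are long-run average problems. In adversarial models, spending plans serve to define benchmarks against which low regret is possible [6, 20].

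Our approach borrows the logarithmic transformation of Fleming [12] and the identity between quadratic drift costs and relative entropy for diffusions [5, 10]. These tools do not apply directly. Raising a bid creates jumps that were previously impossible, so it is a singular change of measure. Moreover, the diffusion approximation fails near the deadline, and the resulting error is as large as the quantity we want to compute. We use a coupling to show that this error cancels when strategies are compared.

In Section 2, we state our assumptions: a single source, a hard budget proportional to the horizon, and a price density that is positive and is $C^1$ near the fluid bid. We then prove the main result. The cost of giving the rescaled tracking error a limit law $\nu$ is $\theta$ times the relative entropy of $\nu$ with respect to the Brownian bridge, for an explicit $\theta$. The lower bound covers all strategies and is attained.

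In Section 3, we treat two requirements whose cost is unbounded. For a band of half-width $w$ with $\log n\ll w\ll\sqrt n$, the cost has order $n/w^2$, and we find its constant. For a trader who may never be ahead of schedule, the gap to the fluid value grows from $\frac\theta2\log n$ to $\frac{3\theta}2\log n$, to leading order.

## 2 A formula for the cost of pacing

### 2.1 The modeling framework

*Auctions:*

We count time in expected requests. Auctions thus arrive as a Poisson process of intensity 1 on $[0,n]$, where $n=\lambda T$ in the notation of [11]. The prices to beat are i.i.d. with finite mean and a density $f$ that is positive on $(0,\infty)$. A bid $b$ wins against a price $p<b$, and the trader then pays $p$. We write
$$F(b)=\int_0^b f(p)\,dp,\qquad G(b)=\int_0^b pf(p)\,dp.$$

*Budget and fluid bid:*

The budget is $an$, with $0<a<G(\infty)$ fixed. The fluid bid is $\beta=G^{-1}(a)$, and the fluid number of impressions is $nF(\beta)$. Throughout the paper, we assume that $f$ is $C^1$ in a neighborhood of $\beta$. We set
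$$\sigma^2=\int_0^\beta p^2f(p)\,dp,\qquad \gamma=\frac1{\beta^3f(\beta)},\qquad \theta=\gamma\sigma^2.$$
The letters $c,C$ denote positive constants that depend only on $f$, $a$ and their subscripts.

*Remaining cash and tracking error:*

Let $S_t$ be the remaining cash. A strategy is a predictable process, possibly randomized, with $0\le b_t\le S_{t-}$. The budget is therefore a hard constraint, as in the appendix of [11]. With $\tau=n-t$ the remaining time, the tracking error and its rescaled version are
$$X_t=S_t-a\tau,\qquad Z^n_s=\frac{X_{ns}}{\sigma\sqrt n},\quad s\in[0,1].$$
The trader is ahead of schedule when $X_t<0$.

*Value function:*

Let $V(\tau,S)$ be the largest expected number of impressions with time $\tau$ and cash $S$. By standard dynamic programming, $V$ is nondecreasing in $S$ and solves
$$\partial_\tau V(\tau,S)=\int_0^S\big(1+V(\tau,S-p)-V(\tau,S)\big)^+f(p)\,dp,\qquad V(0,\cdot)=0.$$
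The bid $\sup\{p\le S: V(\tau,S)-V(\tau,S-p)<1\}$ is optimal. If a strategy $b$ buys $I_n$ impressions, its *shortfall* is
$$\Delta_n(b)=V(n,an)-\mathbb E[I_n]\ge0.$$

*Loss:*

Consider a state $(\tau,x)$, with $x\ge-a\tau$. The *loss* of a strategy from this state is $\tau F(\beta)+x/\beta$ minus its expected number of impressions. Since wins and payments occur at mean rates $F(b_t)$ and $G(b_t)$, the loss equals $\mathbb E[\int\ell(b_t)dt+X_{\rm end}/\beta]$, where
$$\ell(b)=\int_\beta^b\Big(\frac p\beta-1\Big)f(p)\,dp\ge0.$$
The minimal loss is $J(\tau,x)=\tau F(\beta)+x/\beta-V(\tau,a\tau+x)$. If a strategy starts from $(n,x)$ and has loss $J(n,x)+\Delta$, then for every stopping time $\rho\le n$,
$$J(n,x)+\Delta\ \ge\ \mathbb E\Big[\int_0^\rho\ell(b_t)dt+J(n-\rho,X_\rho)\Big],\tag{2.1}$$
with equality if the strategy is optimal after $\rho$.

Let $h(y)=F(\beta)+y/\beta-F(G^{-1}(a+y))$, with $G^{-1}=+\infty$ beyond $G(\infty)$. Since $h'(y)=1/\beta-1/G^{-1}(a+y)$, the function $h$ is convex and $h(y)=\frac\gamma2y^2+O(|y|^3)$. In particular, $h(y)\ge c\min(y^2,|y|)$. Jensen's inequality and the strategy that never bids give
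$$\tau h(x/\tau)\le J(\tau,x)\le\tau+|x|/\beta.\tag{2.2}$$

### 2.2 The HJB equation beyond the fluid limit

#### 2.2.1 A second-order expansion

For a test function $\psi$, with primes denoting derivatives in $x$, define
$$\mathcal A^b\psi(x)=\ell(b)+a\psi'(x)+\int_0^b\big(\psi(x-p)-\psi(x)\big)f(p)\,dp,\qquad \mathcal H\psi=\frac{\sigma^2}2\psi''-\frac{(\psi')^2}{2\gamma}.$$
For $\psi=\psi(\tau,x)$, Dynkin's formula reads
$$\mathbb E\Big[\int_0^\rho\ell(b_t)dt+\psi(n-\rho,X_\rho)\Big]=\psi(n,X_0)+\mathbb E\int_0^\rho\big(\mathcal A^{b_t}\psi-\partial_\tau\psi\big)dt.\tag{2.3}$$

**Lemma 1.** *There is $\varepsilon_0\in(0,1/(2\beta)]$ with the following property. Let $\psi''$ be Lipschitz on $[x-2\beta,x]$, and let $A_k$ be the essential supremum of $|\psi^{(k)}|$ there. Assume $A_1\le\varepsilon_0$ and put $\mathcal E=A_1^3+A_1A_2+A_3$.*

*(i) If $|b-\beta|\le2\beta^2A_1$, then*
$$\mathcal A^b\psi(x)=\mathcal H\psi(x)+\frac{f(\beta)}{2\beta}\big(b-\beta-\beta^2\psi'(x)\big)^2+O(\mathcal E).$$

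*(ii) For any $b\ge0$, if $\psi$ is convex or $\varepsilon_0$-Lipschitz on $[x-b,x]$, then $\mathcal A^b\psi(x)\ge\mathcal H\psi(x)-C\mathcal E$.*

*Proof.* Since $G(\beta)=a$, Taylor's formula gives $\mathcal A^\beta\psi=\frac{\sigma^2}2\psi''+O(A_3)$. Moreover,
$$\mathcal A^b\psi-\mathcal A^\beta\psi=\int_\beta^b\Big(\frac{p-\beta}\beta+\psi(x-p)-\psi(x)\Big)f(p)\,dp.$$
In case (i), the bracket is $(p-\beta)/\beta-\beta\psi'(x)+O(A_1^2+A_2)$, and $f(p)=f(\beta)+O(A_1)$. Integrating and completing the square proves (i).

The bracket is nonpositive for $p\le\beta-2\beta^2A_1$ and nonnegative for $\beta+2\beta^2A_1\le p\le2\beta$. In case (ii), it is also nonnegative for $2\beta\le p\le b$, because $\psi(x-p)-\psi(x)\ge-p/(2\beta)$. Projecting $b$ onto the interval in (i) therefore does not increase $\mathcal A^b\psi$, and (ii) follows. ∎

If $u>0$ solves $\partial_\tau u=\frac{\sigma^2}2u''$, then $\psi=-\theta\log u$ solves $\partial_\tau\psi=\mathcal H\psi$. The Gaussian kernel yields the solution
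$$U(\tau,x)=\frac\theta2\log\tau+\frac{\gamma x^2}{2\tau}.$$

#### 2.2.2 Estimates on the value function

The next lemma locates $J$ up to a bounded term. For uniform prices, a sharper expansion is given in [13].

**Lemma 2.** *Let $\tau\ge1$ and $x\ge-a\tau$.*

*(a) If $|x|\le\tau^{11/20}$, then $|J(\tau,x)-U(\tau,x)|\le C$.*

*(b) In all cases, $J(\tau,x)\ge\frac\theta2\log\tau+c\min(x^2/\tau,|x|)-C$.*

*(c) If $|x|\le\tau^{11/20}$, some strategy started from $(\tau,x)$ has loss at most $U(\tau,x)+C$ and satisfies $\mathbb E\sup_t|X_t|\le|x|+C\sqrt\tau$.*

*Proof.* Fix a large constant $\tau_0$. For $\tau\le\tau_0$, use (2.2) and the strategy that never bids. Otherwise, let $\rho$ be the exit time from
$$\mathcal D=\{(\tau,x):\tau>\tau_0,\ |x|<\tau^{3/5}\},$$
and let $\tau'$ be the time remaining at $\rho$. In $\mathcal D$, the cash exceeds $2\beta$.

*Upper bound.* Use the feedback bid $G^{-1}(a+x/\tau)$ of [11] until $\rho$, and then stop bidding. This bid is $\beta+\beta^2U'+O(x^2/\tau^2)$, and $\mathcal E=O(\tau^{-6/5})$ for $U$ in $\mathcal D$. Lemma 1(i), (2.3) and $U\ge0$ give $\mathbb E\int_0^\rho\ell\le U(\tau,x)+C$. The loss after $\rho$ is at most $C\tau'$, so we must show that $\mathbb E\tau'\le C$.

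Until $\rho$,
$$Y_t:=\frac{X_t}{\tau-t}=\frac x\tau+\int_0^t\frac{dM_s}{\tau-s},$$
where $M$ is a martingale with jumps at most $2\beta$ and $d\langle M\rangle\le C\,dt$. Suppose $\tau'\in[u,2u]$ with $u>\tau_0$. Since $|Y_0|\le\frac12\tau^{-2/5}$, the process $Y$ has moved by at least $\frac12(2u)^{-2/5}$. While at least $u$ units of time remain, its jumps and its bracket are at most $C/u$.

By Bernstein's inequality, a martingale with jumps at most $j$ and bracket at most $v$ moves by $r$ with probability at most $2\exp(-r^2/(2v+2jr))$. Hence $\mathbb P(u\le\tau'\le2u)\le2e^{-cu^{1/5}}$, and $\mathbb E\tau'\le C$.

Integration by parts gives $|X_t|\le|x|+2\sup|M|$ until $\rho$. Afterwards, $X$ moves by $a\tau'$. Doob's inequality completes the proof of (c).

*Lower bound.* Fix a smooth, odd, nondecreasing function $\chi$ that satisfies $\chi(y)=y$ on $[0,2]$ and $\chi(y)\le y$ on $\mathbb R_+$, and is constant on $[3,\infty)$. Put $k(\tau)=1/(\tau+\tau^{9/10})$ and
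$$\psi(\tau,x)=\frac\theta2\log\tau+\frac\gamma2k(\tau)\,\tau^{6/5}\chi(x\tau^{-3/5})^2.$$
This function is $C\tau^{-2/5}$-Lipschitz in $x$. In $\mathcal D$, we have $\mathcal E=O(\tau^{-6/5})$ and, since $dk/d\tau\le-k^2$,
$$\mathcal H\psi-\partial_\tau\psi=\frac\theta2\Big(k-\frac1\tau\Big)-\frac\gamma2\Big(\frac{dk}{d\tau}+k^2\Big)x^2\ge-C\tau^{-11/10}.$$
If $|x|\ge\tau^{3/5}$, let $z=\min(|x|,3\tau^{3/5})$. By (2.2), $J\ge\gamma z^2/(2\tau)-C$, so
$$J-\psi\ge\frac\gamma4\tau^{1/10}-\frac\theta2\log\tau-C\ge-C.$$
We also have $J\ge\psi-C$ at $\tau=\tau_0$. Applying (2.1), (2.3) and Lemma 1(ii) to the optimal strategy extends this inequality to $\mathcal D$.

Since $U-\psi\le Cx^2\tau^{-11/10}$ in $\mathcal D$, we obtain (a). Since $k\ge1/(2\tau)$, we obtain (b) in $\mathcal D$. For $|x|\ge\tau^{3/5}$, (b) follows from (2.2), because $\min(x^2/\tau,|x|)\ge\tau^{1/5}$ absorbs the logarithm. ∎

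Lemma 2 and (2.1) give an estimate that we shall use repeatedly. If $|x|\le n^{11/20}$, $u\ge1$ and $\rho\le n-u$, then
$$\mathbb E\Big[\int_0^\rho\ell(b_t)dt+c\min\Big(\frac{X_\rho^2}{n-\rho},|X_\rho|\Big)\Big]\le\Delta+\frac{\gamma x^2}{2n}+\frac\theta2\log\frac nu+C.\tag{2.4}$$

We also need to know that the bounded term $J-U$ does not oscillate on small scales. The proof is in the appendix.

**Lemma 3.** *For every $R>0$,*
$$\lim_{\eta\to0}\limsup_{n\to\infty}\ \sup\big\{|J(n,x')-J(n,x)|:\ |x|,|x'|\le R\sqrt n,\ |x-x'|\le\eta\sqrt n\big\}=0.$$

### 2.3 The cost of pacing as a relative entropy

Let $B$ be a standard Brownian bridge on $[0,1]$, with law $\mathbb B$. For a probability measure $\nu$ on $C[0,1]$, let $\mathrm{Ent}(\nu|\mathbb B)=\int\log\frac{d\nu}{d\mathbb B}\,d\nu$, or $+\infty$ if $\nu$ is not absolutely continuous with respect to $\mathbb B$. The symbol $\Rightarrow$ denotes convergence in law in the Skorokhod space $D[0,1]$.

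#### 2.3.1 Tightness and a penalized problem

**Lemma 4.** *If $\Delta_n(b^n)$ is bounded, then $(Z^n)$ is tight and its limit laws are carried by $C[0,1]$.*

*Proof.* On $[0,(1-\varepsilon)n]$, (2.4) bounds $\mathbb E\int\ell$ uniformly in $n$. We split $X$ into three terms.

- The drift $\int(a-G(b_t\wedge2\beta))dt$ has squared derivative at most $C\ell(b_t)$. After rescaling, its squared $H^1$ norm has bounded expectation.
- The compensated payments below $2\beta$ form a martingale. After rescaling, its bracket is uniformly Lipschitz and its jumps vanish, which gives tightness with continuous limits [15, Theorem VI.4.13].
- The payments above $2\beta$ have expected total at most $2\beta\,\mathbb E\int\ell$. They vanish after rescaling.

It remains to control the end of the horizon. Consider the period in which the remaining time lies in $[2^{-j-1}n,2^{-j}n]$, with $2^{-j-1}n\ge1$. Apply (2.4) at the first time in this period when $|X|\ge\delta\sqrt n$, or at its end if there is none. Such a time exists with probability
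$$O\Big(\frac{1+j}{\min(\delta^22^j,\ \delta\sqrt n)}\Big).$$
The sum over $j\ge j_0$ tends to $0$ as $n\to\infty$ and then $j_0\to\infty$. In the last two units of time, $X\ge-2a$ and $X$ rises by at most $2a$. ∎

Let $\mathcal G$ be the set of functionals $g(z)=g_0(z_{s_1},\dots,z_{s_m})$, where $0<s_1<\dots<s_m<1$ and $g_0$ is smooth and bounded, with bounded derivatives of all orders.

**Proposition 1.** *For every $g\in\mathcal G$,*
$$\lim_{n\to\infty}\ \inf_b\big\{\Delta_n(b)+\theta\,\mathbb E g(Z^n)\big\}=-\theta\log\mathbb E e^{-g(B)}.$$

*Proof.* Let $W_n(g)$ be the infimum plus $J(n,0)$, so that the infimum equals $W_n(g)-W_n(0)$. Fix $s_*\in(s_m,1)$ and put
$$r_n(y)=\theta^{-1}(J-U)\big((1-s_*)n,\ \sigma\sqrt n\,y\big).$$
By Lemmas 2 and 3 and the Arzelà-Ascoli argument, every sequence of horizons has a subsequence along which $r_n$ converges locally uniformly to a continuous function $r$. Moreover, $|r|\le C$ with $C$ independent of $s_*$. We claim that, along this subsequence,
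$$W_n(g)-U(n,0)\to-\theta\log\mathbb E e^{-g(B)-r(B_{s_*})}.\tag{2.5}$$

*A test function.* Given $R\ge1$, choose a smooth, compactly supported $\hat r$ with $|\hat r|\le C$ and $|\hat r-r|\le1/R$ on $[-R,R]$. For $s\le s_*$, let
$$\phi(s,y)=-\log\mathbb E\big[e^{-g(B)-\hat r(B_{s_*})}\,\big|\,B_s=y\big],$$
where the arguments of $g$ with $s_i\le s$ are frozen at the observed values $Z^n_{s_i}$. We have $|\phi|\le C_g$. Between consecutive times $s_i$, the function $\phi$ has bounded $y$-derivatives of all orders, uniformly in the frozen values, and solves
$$\partial_s\phi+\tfrac12\phi_{yy}-\frac y{1-s}\phi_y-\tfrac12\phi_y^2=0.$$
Freezing a new argument does not change the current value of $\phi$, so we can apply (2.3) on successive intervals and add the results. With $s=t/n$ and $y=x/(\sigma\sqrt n)$, set
$$\psi=\frac\theta2\log\tau+\frac{\theta R^2\chi(y/R)^2}{2(1-s)}+\theta\phi(s,y).$$
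For fixed $R$, this function is $O(n^{-1/2})$-Lipschitz in $x$ and has $\mathcal E=O(n^{-3/2})$. For $|y|\le2R$, it equals $U+\theta\phi$ and solves $\partial_\tau\psi=\mathcal H\psi$.

Let $\rho$ be the first time when $|X|\ge R\sigma\sqrt n$, capped at $s_*n$, and let $\psi_\rho$ be the value of $\psi$ at that time. By Lemma 1, every strategy satisfies
$$\mathbb E\Big[\int_0^\rho\ell(b_t)dt+\psi_\rho\Big]\ge U(n,0)+\theta\phi(0,0)-o(1),\tag{2.6}$$
with an error that is uniform in the strategy. Equality holds up to $o(1)$ for the strategy $b^\circ$ that bids $\beta+\beta^2\psi'$ until $\rho$ and is optimal afterwards.

*Comparison at the stopping time.* Put
$$\Theta=J(n-\rho,X_\rho)+\theta g(Z^n)-\psi_\rho,\qquad \Gamma=\{|X_\rho|\ge R\sigma\sqrt n\}.$$
Outside $\Gamma$, we have $\Theta=\theta(r_n-\hat r)(Z^n_{s_*})$, so $|\Theta|\le\theta/R+o(1)$.

On $\Gamma$, we have $\Theta\ge-C_g$ for large $n$. This follows from Lemma 2(a) if $|X_\rho|\le(n-\rho)^{11/20}$, and from Lemma 2(b) otherwise. Under $b^\circ$, the jumps up to $\rho$ are bounded, so Lemma 2(a) also gives $\Theta\le C_g$. In particular, $\Delta_n(b^\circ)\le C_g$.

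Only strategies with $\Delta_n\le C_g$ matter in the infimum. For these, (2.4) gives $\mathbb P(\Gamma)\le C_{g,s_*}/R^2$ for large $n$. Combining (2.1) and (2.6), we obtain
$$\limsup\big|W_n(g)-U(n,0)-\theta\phi(0,0)\big|\le\theta/R+C_{g,s_*}/R^2.$$
Letting $R\to\infty$ proves (2.5).

*Elimination of $r$.* We subtract (2.5) for the zero functional from (2.5) for $g$:
$$W_n(g)-W_n(0)\to-\theta\log\frac{\mathbb E[e^{-g(B)}e^{-r(B_{s_*})}]}{\mathbb E[e^{-r(B_{s_*})}]}.$$
As $s_*\to1$, the Gaussian law of $B_{s_*}/\sqrt{1-s_*}$ tends to $N(0,1)$ in total variation, both unconditionally and given $(B_s)_{s\le s_m}$. The ratio therefore tends to $\mathbb E e^{-g(B)}$, uniformly over functions $|r|\le C$. Since $s_*$ and the initial sequence were arbitrary, the proposition follows. ∎

#### 2.3.2 The main result

**Theorem 1.** *Let $\nu$ be a probability measure on $C[0,1]$.*

*(i) For any strategies $b^n$ such that $Z^n\Rightarrow\nu$,*
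$$\liminf_{n\to\infty}\Delta_n(b^n)\ge\theta\,\mathrm{Ent}(\nu|\mathbb B).$$

*(ii) If the entropy is finite, there are strategies such that $Z^n\Rightarrow\nu$ and $\Delta_n(b^n)\to\theta\,\mathrm{Ent}(\nu|\mathbb B)$.*

*Proof.* The Donsker-Varadhan formula [10, Lemma 1.4.3] states that
$$\mathrm{Ent}(\nu|\mathbb B)=\sup_g\Big\{-\int g\,d\nu-\log\mathbb E e^{-g(B)}\Big\},$$
where $g$ ranges over bounded measurable functions. Each such function is a limit in $L^1(\nu+\mathbb B)$ of uniformly bounded elements of $\mathcal G$, so the supremum can be restricted to $\mathcal G$. For $g\in\mathcal G$, Proposition 1 shows that $\liminf\Delta_n/\theta$ is at least the expression in braces. This proves (i), along subsequences as well.

For (ii), first let $\nu=\nu_g$ have density proportional to $e^{-g}$ with respect to $\mathbb B$, with $g\in\mathcal G$. Take strategies within $o(1)$ of the infimum in Proposition 1. Their shortfalls are bounded, so Lemma 4 applies. By (i), every limit law $\nu'$ satisfies
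$$\mathrm{Ent}(\nu'|\nu_g)=\mathrm{Ent}(\nu'|\mathbb B)+\int g\,d\nu'+\log\mathbb E e^{-g(B)}\le0.$$
Thus $Z^n\Rightarrow\nu_g$, and Proposition 1 gives $\Delta_n\to\theta\,\mathrm{Ent}(\nu_g|\mathbb B)$.

For a general $\nu$ of finite entropy, clip its density to $[1/j,j]$ and normalize. By dominated convergence, these measures tend to $\nu$ in total variation and their entropies converge. Next, approximate each bounded log-density in $L^1(\mathbb B)$ by uniformly bounded elements of $\mathcal G$. This gives measures $\nu_{g_j}\to\nu$ whose entropies tend to that of $\nu$. A diagonal argument concludes. ∎

#### 2.3.3 Interpretation: the price of a pacing requirement

By Lemma 4 and Theorem 1, every sequence of strategies with vanishing shortfall satisfies $Z^n\Rightarrow\mathbb B$. A tracking error of order $o(\sqrt n)$ forces the shortfall to tend to infinity.

A pacing requirement typically asks the spending curve to lie in a given set with a given probability. For $q,u\in(0,1)$, put
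$$\mathrm{kl}(q,u)=q\log\frac qu+(1-q)\log\frac{1-q}{1-u}\quad\text{if }q>u,\qquad \mathrm{kl}(q,u)=0\quad\text{otherwise}.$$

**Corollary 1.** *Let $q\in(0,1)$, and let $A\subset D[0,1]$ be a Borel set with $0<\mathbb B(A)<1$ and $\mathbb B(\partial A)=0$. Then*
$$\inf\{\Delta_n(b):\mathbb P(Z^n\in A)\ge q\}\to\theta\,\mathrm{kl}(q,\mathbb B(A)).$$

*Proof.* Along a subsequence of feasible strategies with bounded shortfall, any limit law $\nu$ has finite entropy. Hence $\nu(\partial A)=0$ and $\nu(A)\ge q$. Jensen's inequality on $A$ and $A^c$ gives $\mathrm{Ent}(\nu|\mathbb B)\ge\mathrm{kl}(q,\mathbb B(A))$.

Conversely, apply Theorem 1(ii) to $q'\mathbb B(\cdot|A)+(1-q')\mathbb B(\cdot|A^c)$, and let $q'$ decrease to $\max(q,\mathbb B(A))$. ∎

## 3 Extensions and discussion

Corollary 1 concerns requirements on the scale $\sqrt n$. We now consider tighter ones.

### 3.1 Introducing narrow bands

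#### 3.1.1 A single formula for narrow and wide bands

The price of a band of half-width $w$ at confidence level $q$ is
$$\Pi_n(w,q)=\inf\Big\{\Delta_n(b):\ \mathbb P\Big(\sup_{t\le n}|X_t|\le w\Big)\ge q\Big\}.$$
Kolmogorov's distribution function is
$$\mathcal K(y)=\mathbb P(\sup|B|\le y)=\frac{\sqrt{2\pi}}y\sum_{j\ge1}e^{-(2j-1)^2\pi^2/(8y^2)}.$$

**Theorem 2.** *Fix $q\in(0,1)$, and let $w=w_n$ satisfy $w/\log n\to\infty$. Then*
$$\Pi_n(w,q)=(1+o(1))\,\theta\,\mathrm{kl}\Big(q,\ \mathcal K\Big(\frac w{\sigma\sqrt n}\Big)\Big)+o(1).$$
*In particular, if also $w=o(\sqrt n)$, then*
$$\Pi_n(w,q)\sim q\,\frac{\pi^2\theta\sigma^2}8\,\frac n{w^2}.$$

*Proof.* By passing to subsequences, we may assume that $w/\sqrt n$ has a limit in $[0,\infty]$. If the limit is not zero, the result follows from Corollary 1 and monotonicity in $w$. Assume therefore that $w=o(\sqrt n)$. Since $\mathrm{kl}(q,\mathcal K(y))\sim q\pi^2/(8y^2)$ as $y\to0$, we must prove that $\Pi_n\sim q\Lambda n$, where $\Lambda=\pi^2\theta\sigma^2/(8w^2)$. Fix a small $\varepsilon>0$.

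*Lower bound.* Let $\Psi$ be smooth, compactly supported, and equal to $-\theta\log\cos(\pi y/(2+2\varepsilon))$ in a neighborhood of $[-1,1]$. For $\psi(x)=\Psi(x/w)$ and $|x|\le w$, we have $\mathcal H\psi=\Lambda/(1+\varepsilon)^2$ and $\mathcal E\le C_\varepsilon w^{-3}$.

Let $\rho$ be the exit time from $[-w,w]$, capped at $n-w^2$. A feasible strategy has $\mathbb E\rho\ge q(n-w^2)$. Lemma 1(ii) and (2.3) give
$$\mathbb E\int_0^\rho\ell(b_t)dt\ge(1-o(1))\frac{q\Lambda n}{(1+\varepsilon)^2}-C_\varepsilon.$$
By (2.4), the left-hand side is at most $\Delta_n+\frac\theta2\log(n/w^2)+C$. Since $n/w^2\to\infty$, the lower bound follows.

*A feedback rule.* Put $\theta_1=(1+\varepsilon)\theta$ and $k=\pi/(2(1-2\varepsilon)w)$. Let $\omega:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For a small $\eta>0$, solve
$$\xi'=\big(\theta_1k^2+\xi^2/\theta_1\big)\,\omega(\xi/\eta),\qquad\xi(0)=0.$$
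The function $\xi$ is odd, nondecreasing and bounded by $2\eta$. It equals $\theta_1k\tan(kx)$ as long as $|\xi|\le\eta$. Hence $|\xi(x)|\ge\eta$ for $|x|\ge(1-2\varepsilon)w$.

For $k\le\eta$, the equation gives $|\xi'|\le C(k+|\xi|)^2$ and $|\xi''|\le C(k+|\xi|)^3$, with $C$ independent of $\eta$. Thus, for small $\eta$, the quantity $k+|\xi|$ changes by a factor at most $2$ over a distance $2\beta$. The function $\psi(x)=\int_0^x\xi\ge0$ therefore satisfies
$$\mathcal E\le C(k^3+\eta\xi^2),\qquad \mathcal H\psi\le\frac{\sigma^2\theta_1k^2}2-\frac{\varepsilon\,\xi^2}{2\gamma(1+\varepsilon)}.$$
Fix $\eta$ small relative to $\varepsilon$, and let $\delta\in(0,1)$. Bid $\beta+\beta^2\xi(X_{t-})$ until the first time $\rho$ when $|X|\ge(1-\varepsilon)w$, capped at $n-\delta w^2$. These bids are admissible for large $n$. Lemma 1(i) and (2.3) give
$$\mathbb E\int_0^\rho\ell(b_t)dt\le(1+o(1))\frac{1+\varepsilon}{(1-2\varepsilon)^2}\Lambda n.$$

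For $|x|\ge(1-2\varepsilon)w$, the mean drift of $X$ points toward $0$ and has size at least $c\eta$, while the jumps are bounded. For a small fixed $\mu>0$, the generator applied to $\cosh(\mu x)$ is then nonpositive in this region. Elsewhere it is at most $Ce^{\mu(1-2\varepsilon)w}$. Hence
$$\mathbb P\big(|X_\rho|\ge(1-\varepsilon)w\big)\le Cne^{-\mu\varepsilon w}=o(1/n).$$

*The end of the horizon.* On this exceptional event, stop bidding, at an expected cost $o(1)$. Otherwise, continue with the strategy of Lemma 2(c), which applies because $w\le(\delta w^2)^{11/20}$ for large $n$. Its loss is at most $U(\delta w^2,w)+C\le J(n,0)+C_\delta$. By Markov's inequality applied to $\sup_{t\ge\rho}|X_t|-|X_\rho|$, it leaves the band with probability at most $C\sqrt\delta/\varepsilon$.

Finally, use this whole strategy with probability $q+\varepsilon$, and the optimal strategy otherwise. For small $\delta$ and large $n$, the mixture is feasible. Its shortfall is at most
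$$(1+o(1))(q+\varepsilon)\frac{1+\varepsilon}{(1-2\varepsilon)^2}\Lambda n.$$
Letting $\varepsilon\to0$ completes the proof. ∎

Some lower bound on $w$ is necessary. With probability tending to one, there is an interval of length $0.9\log n$ without any request. Thus no strategy is feasible for large $n$ if $w\le\frac a3\log n$.

The controller in the proof is a slightly steepened and saturated version of
$$b=\beta+\frac{\pi\theta\beta^2}{2w}\tan\frac{\pi X}{2w}.$$
To first order, this bid produces the drift of a Brownian motion conditioned to remain in the band, known as Knight's taboo process [16].

#### 3.1.2 Numerical example

The first example of [11] has $n=50{,}000$, a budget of €1, and exponential prices with mean €0.0005. These values give $nF(\beta)\approx13{,}460$ impressions, $\theta\approx0.361$, and $\sigma\sqrt n\approx$ €0.0101. The table evaluates the asymptotic formula of Theorem 2 at $q=0.95$. It is not a simulation.

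| Half-width, as a share of the budget | 1% | 0.5% | 0.2% | 0.1% |
|---|---|---|---|---|
| Impressions given up | 0.06 | 1.1 | 9.8 | 42 |

### 3.2 What if the trader may never be ahead of schedule?

Suppose now that cash is released at rate $a$ and cannot be spent in advance. The constraint is $X_t\ge0$, which amounts to $b_t\le X_{t-}$ because $f>0$. Let $V_n^+$ be the supremum of the expected number of impressions under this constraint.

**Theorem 3.** *As $n\to\infty$,*
$$nF(\beta)-V_n^+\sim\frac{3\theta}2\log n,\qquad\text{whereas}\qquad nF(\beta)-V(n,an)\sim\frac\theta2\log n.$$

*Proof.* The second statement follows from Lemma 2(a). For the first, we replace the Gaussian kernel by $z\tau^{-3/2}e^{-z^2/(2\sigma^2\tau)}$, which solves the same heat equation. This leads to
$$U^+(\tau,z)=\frac{3\theta}2\log\tau+\frac{\gamma z^2}{2\tau}-\theta\log z,\qquad z>0.$$
Let $\psi=\kappa U^+$ with $\kappa\in[\frac12,2]$. For small $\eta$ and $1/\eta\le z\le2\eta\tau$, we have
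$$\mathcal H\psi-\partial_\tau\psi=\frac{1-\kappa}{2\gamma\kappa}(\psi')^2,\qquad \mathcal E\le C\eta(\psi')^2+C\tau^{-3/2}.\tag{3.1}$$
To check the second bound, note that $A_j\le C(1/z+z/\tau)^j$ for $j=1,2,3$. Also, $|\psi'|\ge c(1/z+z/\tau)$ unless $z^2/(\sigma^2\tau)\in[\frac12,2]$, and in that range $\mathcal E\le C\tau^{-3/2}$.

Fix a small $\varepsilon$, then $\eta$ small relative to $\varepsilon$, then a large $\tau_0$. Constants may now depend on these choices. Let $\rho$ be the first time when $X\ge\eta\tau$ or $\tau=\tau_0$. Since $X$ has no upward jumps, $X_\rho=\eta\tau$ in the first case.

*Lower bound.* Take $\kappa=1-\varepsilon$ and $z=x+1/\eta$. The function $\psi$ is convex in $z$. By Lemma 1(ii) and (3.1), every permitted bid satisfies $\mathcal A^b\psi-\partial_\tau\psi\ge-C\tau^{-3/2}$ before $\rho$. At $x=\eta\tau$,
$$\psi=(1-\varepsilon)\frac{\gamma\eta^2}2\tau+O(\log\tau)\le\tau h(\eta)+C\le J+C.$$
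If we stop at $\tau=\tau_0$, then $\psi$ is bounded and $J\ge0$. By (2.1) and (2.3), the loss is at least $(1-\varepsilon)\frac{3\theta}2\log n-C$.

*Upper bound.* Take $\kappa=1+\varepsilon$ and $z_0=1/\eta$. Let $\varphi(z)=-\kappa\theta\log z$ for $z\ge z_0$, and extend $\varphi$ to $z<z_0$ by its second-order Taylor polynomial at $z_0$.

Put $b_0=\beta+\beta^2\varphi'(z_0)<\beta$. Lemma 1(i) gives $\mathcal A^{b_0}\varphi(z_0)=-\frac12\sigma^2\theta\kappa\varepsilon\eta^2+O(\eta^3)$, with an implied constant independent of $\eta$, so this quantity is negative. For $z\le z_0$,
$$\mathcal A^{b_0}\varphi(z)-\mathcal A^{b_0}\varphi(z_0)=(a-G(b_0))\big(\varphi'(z)-\varphi'(z_0)\big)\le0.$$
Choose $L>\beta$ so large that $\mathcal A^0\varphi=\ell(0)+a\varphi'\le-1$ for $z\le\beta-L$. Set $z=x-L$ and
$$\psi=\kappa\Big(\frac{3\theta}2\log\tau+\frac{\gamma z^2}{2\tau}\Big)+\varphi(z).$$
Until $\rho$, bid as follows:

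- $0$ if $x<\beta$;
- $b_0$ if $x\ge\beta$ and $z\le z_0$;
- $\beta+\beta^2\psi'$ if $z>z_0$.

Each bid is at most $x$. In the first two regions, the part of $\psi$ that depends on $\tau$ contributes $O(1/\tau)$, so $\mathcal A^b\psi-\partial_\tau\psi\le0$ for $\tau_0$ large. In the third region, (3.1) still holds and gives $\mathcal A^b\psi-\partial_\tau\psi\le C\tau^{-3/2}$.

If we stop at $\tau=\tau_0$, cease bidding. The remaining loss and $\psi$ are then bounded. If we stop at $x=\eta\tau$, bid the constant $G^{-1}(a+\eta)$ until $X$ falls below this bid, and then cease bidding. During this phase, $X$ equals $\eta$ times the remaining time plus a martingale whose supremum norm has mean $O(\sqrt\tau)$. The expected idle time and leftover cash are thus $O(\sqrt\tau)$. The remaining loss is at most
$$\tau h(\eta)+C\sqrt\tau\le\psi+C,$$
because $\psi=(1+\varepsilon)\gamma\eta^2\tau/2+O(\log\tau)$ at this state. By (2.3), the total loss is at most $(1+\varepsilon)\frac{3\theta}2\log n+C$. Let $\varepsilon\to0$ in both bounds. ∎

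### 3.3 Discussion about the assumptions

Our strategies use the density $f$. The lower bounds also apply to controllers that do not know $f$, such as those envisaged in [11], but we do not claim that such controllers can attain them.

The proofs use the regularity of $f$ near $\beta$, which makes $\ell$ locally quadratic. They do not cover a floor price at the fluid bid, or a budget rate that approaches $0$ or $G(\infty)$ with $n$. We have also not treated the multi-source and first-price variants of [11].

## Conclusion

We have determined how far the even-spending rule of [11] can be strengthened into a guarantee on the realized spending curve, in the single-source, second-price model with a regular price density.

First, strategies with vanishing shortfall fluctuate around the schedule as a Brownian bridge. Any other limit law costs $\theta$ times its relative entropy, so the market enters the answer only through $\sigma$ and $\theta$.

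Second, at a fixed confidence level, a bounded shortfall requires a band of order at least $\sqrt n$, and a logarithmic shortfall requires one of order at least $\sqrt{n/\log n}$. Both orders are achievable.

Third, releasing the budget at a constant rate costs $(\theta+o(1))\log n$ impressions, which is twice the gap between the optimal strategy and the fluid value.

## Appendix: Proof of Lemma 3

Let $x,x'$ be as in the lemma, with $\eta\le1$. A real trader starting from $x'$ will imitate a virtual trader who starts from $x$ and uses the optimal feedback. The virtual trader is shown slightly altered prices, until the two cash balances coincide.

*The coupling.* Choose $[\beta_0,\beta_1]\subset(0,\beta)$ on which $f$ is $C^1$. Let $\zeta$ be a smooth function with values in $[0,1]$, supported in $(\beta_0,\beta_1)$, and equal to $1$ on an interval of $f$-mass $m>0$. For small $|e|$, the map $T_e(p)=p+e\zeta(p)$ is an increasing bijection of $\mathbb R_+$.

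Let $X'$ and $X$ be the real and virtual states, and let $d_t=X'_t-X_t$. Let $e_t$ be the projection of $d_{t-}$ onto $[-\bar e,\bar e]$, where $\bar e=8\eta/(m\sqrt n)$. A real price $p$ is shown to the virtual trader as $\tilde p=T_{e_t}^{-1}(p)$. When the virtual bid is $b_t$, the real bid is $b'_t=T_{e_t}(b_t)$.

The two traders win the same auctions, and each win replaces $d$ by $d-e_t\zeta(\tilde p)$. Thus $|d|$ is nonincreasing, and it vanishes after at most $\lceil mn/8\rceil$ wins with $\zeta(\tilde p)=1$.

Fix $L>R+1$. Let $\rho$ be the first time when $\int_0^t\ell(b_s)ds\ge L$ or $|X_t|\ge L\sqrt n$, capped at $n/2$. After $\rho$, set $e_t=0$ and let the real trader play optimally. Before $\rho$, Lemma 2(a) gives
$$V(\tau,S)-V(\tau,S-p)\ge p/\beta-C-o(1)$$
for each fixed $p$. The virtual bids are therefore bounded by a constant, and the real bids are admissible for large $n$.

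*The change of measure.* Under the true probability $\mathbb P$, virtual prices have intensity $f_{e_t}$, where $f_e=(f\circ T_e)T_e'$. Let $\mathbb P_0$ be the probability under which they have intensity $f$. We have $|f_e/f-1|\le C|e|$. By the likelihood formula for marked point processes [8, Chapter VIII],
$$\mathbb E_0\Big[\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\Big]\le\exp\Big(n\sup_{|e|\le\bar e}\int\Big(\frac{f_e}f-1\Big)^2f\Big)\le e^{C\eta^2}.$$
The total variation distance between $\mathbb P$ and $\mathbb P_0$ is thus at most $C\eta$.

Under $\mathbb P_0$, the virtual trader is optimal. Hence (2.4) gives $\mathbb P_0(\rho<n/2)\le C_R/L$ for large $n$. On $\{\rho=n/2\}$, the virtual bid is below $\beta_1$ for at most $L/\ell(\beta_1)$ units of time. The number of wins with $\zeta(\tilde p)=1$ then has compensator at least $m(n/2-L/\ell(\beta_1))$. By Chebyshev's inequality, $\mathbb P_0(\rho=n/2,\ d_\rho\ne0)\to0$. Therefore
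$$\mathbb P(d_\rho\ne0)\le C_R/L+C\eta+o(1).$$

*Comparison of the losses.* Put
$$\Xi=\int_0^\rho\ell(b_t)dt+J(n-\rho,X_\rho).$$
We have $\mathbb E_0\Xi=J(n,x)$, and Lemma 2(a) gives $|\Xi-\frac\theta2\log n|\le CL^2$. Hence $\mathbb E\,\Xi\le J(n,x)+CL^2\eta$.

The two bids differ only in $[\beta_0,\beta_1]$, where $\ell$ is Lipschitz and bounded away from zero. Thus $\ell(b'_t)\le(1+C\bar e)\ell(b_t)$, and the real running cost exceeds the virtual one by at most $CL\bar e=o(1)$. Lemma 2(a) also gives
$$J(n-\rho,X'_\rho)-J(n-\rho,X_\rho)\le C(1+L\eta)\mathbf 1_{\{d_\rho\ne0\}}.$$
Since $J(n,x')$ is at most the real trader's loss,
$$J(n,x')-J(n,x)\le CL^2\eta+C(1+L\eta)(C_R/L+C\eta)+o(1),$$
uniformly in $x$ and $x'$. Let $n\to\infty$, then $\eta\to0$, then $L\to\infty$. Exchanging $x$ and $x'$ completes the proof. ∎

## References

[1] A. Arlotto, Y.-T. Kuo and X. Xie. Reoptimization in the dynamic and stochastic knapsack problem: from near-optimality to distributional equivalence. arXiv:2611.37827, 2026.

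[2] A. Arlotto and X. Xie. Logarithmic regret in the dynamic and stochastic knapsack problem with equal rewards. *Stochastic Systems* 10, 2020.

[3] B. Ata, J. M. Harrison and L. A. Shepp. Drift rate control of a Brownian processing system. *Annals of Applied Probability* 15, 2005.

[4] R. A. Berry and R. G. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory* 48, 2002.

[5] M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Annals of Probability* 26, 1998.

[6] M. Braverman, J. Liu, J. Mao, J. Schneider and E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

[7] R. L. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

[8] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

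[9] E. G. Coffman, L. Flatto and R. R. Weber. Optimal selection of stochastic intervals under a sum constraint. *Advances in Applied Probability* 19, 1987.

[10] P. Dupuis and R. S. Ellis. *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

[11] J. Fernandez-Tapia, O. Guéant and J.-M. Lasry. Optimal real-time bidding strategies. arXiv:1511.08409, 2015.

[12] W. H. Fleming. Exit probabilities and optimal stochastic control. *Applied Mathematics and Optimization* 4, 1978.

[13] A. Gnedin and A. Seksenbayev. Asymptotics and renewal approximation in the online selection of increasing subsequence. *Bernoulli* 27, 2021.

[14] A. Gnedin and A. Seksenbayev. Diffusion approximations in the online increasing subsequence problem. arXiv:2001.02249, 2020.

[15] J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd edition. Springer, 2003.

[16] F. B. Knight. Brownian local times and taboo processes. *Transactions of the American Mathematical Society* 143, 1969.

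[17] K.-C. Lee, A. Jalali and A. Dasdan. Real time bid optimization with smooth budget delivery in online advertising. arXiv:1305.3011, 2013.

[18] G. S. Lueker. Average-case analysis of off-line and on-line knapsack problems. *Journal of Algorithms* 29, 1998.

[19] C. Onyeze, S. R. Sinclair, C. Hssaine and S. Banerjee. Sequential fair allocation with replenishments: a little envy goes an exponentially long way. arXiv:2508.21753, 2025.

[20] F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti and C. Kroer. No-regret learning under adversarial resource constraints: a spending plan is all you need! arXiv:2506.13244, 2025.

[21] J. Xu, K.-C. Lee, W. Li, H. Qi and Q. Lu. Smart pacing for effective online ad campaign optimization. arXiv:1506.05851, 2015.
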